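# Cross-Validation Confidence Intervals using Mutual Influences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual confidence interval for cross-validation is justified when the mean squared effect of one training point on the loss is $o(1/n)$. Nearest neighbor rules can violate this condition, and the interval can then undercover however large $n$ is. We give an asymptotically valid interval for every rule with bounded loss whose deletion effects at a test point have a bounded absolute sum. It adds one observable term to the usual variance estimate. The guarantee holds for every distribution and every number of folds, and the coverage is exact unless the variance degenerates. For local rules we prove a dimension-free Berry–Esseen bound of optimal order in $n$.

## 1 Introduction

Cross-validation estimates the test error of a learning rule by averaging held-out losses. These losses are dependent, because each observation is used both for testing and for training. The standard error bar ignores this dependence. Bayle et al. (2020) showed that doing so is correct for sufficiently stable rules, and asked whether valid intervals and tests are available when their stability conditions fail. We answer this question for rules of bounded *total sensitivity*. For such rules the dependence can contribute to the variance at leading order, and a single observation can change every prediction.

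**Applications**: The class contains nearest neighbor rules in any metric space, kernel regression with any nonnegative kernel and bandwidth, stable compression schemes, and rules with uniform stability $O(1/n)$. It is closed under differences, so two rules can be compared. It also contains the Good–Turing estimator of the missing mass and its geometric versions.

**Related Work**: Earlier results fall into three groups.

*Limit theorems under stability.* Bayle et al. (2020) prove asymptotic normality when the loss stability, a mean squared effect of replacing one training point, is $o(1/n)$ relative to the variance of the loss. Austern and Zhou (2020) obtain normal approximations under related conditions. Bates et al. (2024) document undercoverage of the standard interval and propose nested cross-validation. A recent preprint (arXiv:2612.41595) studies the variance of cross-validation in the proportional regime.

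*Error bounds for local rules.* Rogers and Wagner (1978) and Devroye and Wagner (1979) bound the mean squared error of leave-one-out for nearest neighbor rules. Celisse and Mary-Huard (2018) give moment and tail bounds for leave-$p$-out. Maurer (2022), Chatterjee et al. (2025) and Feldman et al. (2026) bound the error of leave-one-out estimates of data-dependent sets. Such bounds yield conservative intervals. Exact intervals are known for the discrete missing mass (Esty, 1983). Classical limit theorems for nearest neighbor statistics (Bickel and Breiman, 1983; Chatterjee, 2008) use Euclidean geometry to limit how many points one observation can affect.

*Conditionally centered sums.* Our variance formula is a discrete form of the isometry for Skorokhod integrals. Normal and mixed normal limits of such integrals are studied by Nourdin and Nualart (2010) and Last et al. (2024). Comets and Janžura (1998) and Deb (2025) prove self-normalized limit theorems for conditionally centered random fields. We use Stein's method, together with a monotonicity device similar to that of Shao and Zhang (2019).

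**Main Contributions**: We estimate the dependence between two held-out losses by the product of their influences on each other. Under one first-order condition on the rule, the resulting interval is valid for all distributions and any number of folds. It is exact whenever the variance estimate stays above a floor that may tend to zero. For local rules we bound the coverage error and show that the bound is attained. In particular, for the $k$-nearest neighbor classifier with Bayes error bounded away from zero, the coverage error is $O(k^{3/2}/\sqrt n)$ in every metric space.

## 2 Cross-Validation Setting

Let $Z,Z_1,Z_2,\dots$ be i.i.d. with law $\mu$, and let $S_t=(Z_1,\dots,Z_t)$. We identify a set of indices with the corresponding sample. A learning rule is described by its measurable loss $\ell(T,z)\in[-1,1]$ at a test point $z$ after training on a finite sample $T$. The loss does not depend on the order of $T$. Negative values allow $\ell$ to be the difference of the losses of two rules. The risk is $L(T)=\int\ell(T,z)\,\mu(dz)$.

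Let $n\ge16$. Split $\{1,\dots,n\}$ into $K\ge2$ fixed folds of size $b=n/K$, and let $T_i$ be the complement of the fold containing $i$. Put
$$
\ell_i=\ell(T_i,Z_i),\qquad \widehat R=\frac1n\sum_i\ell_i,\qquad R=\frac1n\sum_iL(T_i).
$$
The ***goal***, as in Bayle et al. (2020), is a confidence interval for the test error $R$. For leave-one-out ($K=n$) we also cover $L(S_n)$, the risk of the rule trained on all the data.

Write $\nabla_j\ell(T,z)=\ell(T,z)-\ell(T\setminus j,z)$, which is zero if $j\notin T$. For a set $J$, write $\nabla_J=\prod_{j\in J}\nabla_j$.

**Definition 2.1.** A rule has *sensitivity* $\kappa\ge1$ if
$$
\sum_{j\in T}|\nabla_j\ell(T,z)|\le\kappa\qquad\text{for all }T,z. \tag{1}
$$

It suffices that (1) hold almost surely. Uniform stability bounds each summand by $\kappa/|T|$, whereas (1) allows a few summands of order one.

**Asymptotic Coverage.** The space, the distribution, the rule and $K$ may all depend on $n$. For a fixed $\alpha\in(0,1)$, we use two notions.

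1. An interval $I$ is *valid* if $\liminf_n\mathbb P(R\in I)\ge1-\alpha$.
2. It is *exact* if $\mathbb P(R\in I)\to1-\alpha$.

Throughout, $\Phi$ is the standard normal distribution function and $C$ is a universal constant. The constant $C_x$ depends only on $x$ and is bounded on bounded sets.

## 3 Mutual-Influence Algorithm for Cross-Validation

> **Algorithm 1: Mutual-Influence Interval** (level $\alpha$, floor $\sigma>0$)
>
> 1. Compute the held-out losses $\ell_i$ and their mean $\widehat R$.
> 2. If $b\ge\sqrt n$, let the *groups* be the folds. Otherwise use one group containing all indices. Let $\bar\ell_i$ be the mean loss in the group of $i$.
> 3. Set $V_1=\sum_i(\ell_i-\bar\ell_i)^2$.
> 4. Compute the influences $A_{ij}=\nabla_j\ell(T_i,Z_i)$, and set $V_2=\sum_{i\ne j}A_{ij}A_{ji}$.
> 5. With $V=V_1+V_2$, return
> $$\widehat R\ \pm\ \Phi^{-1}(1-\alpha/2)\,\frac{\sqrt{\max(V,n\sigma^2)}}{n}.$$

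*Discussion of Algorithm 1:* The term $V_1$ is the usual variance estimate. A pair of observations contributes to $V_2$ only if each affects the loss of the other. We study the statistic
$$
\Xi=\frac{n(\widehat R-R)}{\sqrt{\max(V,n\sigma^2)}}.
$$

**Theorem 3.1.** *For a rule of sensitivity $\kappa$,*
$$
\bigl|\mathbb EV-n^2\,\mathbb E(\widehat R-R)^2\bigr|\le C\kappa^{3/2}\sqrt{n\log n}.
$$

Thus $V$ has the right mean up to $o(n)$ when $\kappa$ is bounded. It need not concentrate, since in a general metric space one observation can be a neighbor of all the others (see Maurer, 2022). We therefore analyze the numerator and denominator of $\Xi$ jointly. This requires control of second differences, which follows from (1).

**Theorem 3.2.** *For a rule of sensitivity $\kappa$ and every $t\ge3$,*
$$
\mathbb E\bigl(\nabla_1\nabla_2\ell(S_t,Z)\bigr)^2\le C\kappa^2\,\frac{\log t}{t^2}.
$$

**Implementation Summary:** For a $k$-nearest neighbor vote, store the $k+1$ nearest training points of each held-out point $i$. Only the first $k$ can have $A_{ij}\ne0$, and $A_{ij}$ is found by replacing $j$ with the $(k+1)$st neighbor. After the neighbor search, computing $V$ takes $O(nk)$ operations.

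## 4 Two Classes of Rules

We first establish coverage under (1) alone. We then obtain a rate under a further condition, which every local rule satisfies.

### 4.1 Rules of Bounded Sensitivity

**Theorem 4.1.** *Suppose the rule has sensitivity $\kappa=\kappa_n$ and the floor $\sigma=\sigma_n\le1$ satisfies*
$$
\kappa^2\log n=o(\sigma^3\sqrt n). \tag{2}
$$
*Then Algorithm 1 is valid. If also $\mathbb P(V<n\sigma^2)\to0$, then $\Xi$ converges in distribution to $N(0,1)$, and the interval is exact. For $K=n$, both statements also hold with $L(S_n)$ in place of $R$.*

For bounded $\kappa$, the choice $\sigma=n^{-1/7}$ gives validity uniformly over all distributions. This includes comparisons of nearly identical rules, where the variance degenerates.

### 4.2 Local Rules

**Definition 4.1.** A rule is *$k$-local* if for all $T,z$ there is $N\subseteq T$ with $|N|\le k$ such that $\ell(T',z)=\ell(T,z)$ whenever $N\subseteq T'\subseteq T$.

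Any rule based on the $k$ nearest neighbors is $k$-local, as is any stable compression scheme of size $k$. The indicator that $z$ is farther than a given distance from $T$ is $1$-local. The indicator that $z\in\mathbb R^d$ lies outside the convex hull of $T$ is $(d+1)$-local, by Carathéodory's theorem.

**Definition 4.2.** A rule of sensitivity $\kappa$ has *activity* $a\in(0,\kappa]$ if, for $n-b-1\le t\le n$ and $r=1,2,3$,
$$
\mathbb E|\ell(S_t,Z)|\le a,\qquad \mathbb E\sum_{|J|=r}|\nabla_J\ell(S_t,Z)|\le a\kappa^{r-1}. \tag{3}
$$

Lemma A.2 shows that a $k$-local rule satisfies (1) and (3) with $\kappa=a=2k$, for every distribution. Kernel regression with responses in $[0,1]$ and squared loss satisfies them with $\kappa=a=4$.

**Theorem 4.2.** *Suppose the rule has sensitivity $\kappa$ and activity $a$, and let $0<\sigma^2\le a$. For every real $x$,*
$$
|\mathbb P(\Xi\le x)-\Phi(x)|\le C_x\frac{\kappa a}{\sigma^3\sqrt n}+\mathbb P(V<n\sigma^2). \tag{4}
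$$
*For $K=n$, the bound also holds with $L(S_n)$ in place of $R$.*

When $\sigma^2$ is of order $a$, the first term is of order $\kappa/(\sigma\sqrt n)$. The next result shows that this order cannot be improved.

**Theorem 4.3.** *Let $K=n$ and $k\ge2$, and let $B\ge2$ be even with $16B(k+\log n)\le n$. There are a distribution and a $k$-local rule with $\kappa=2k$ and $a=10Bk^2/n$ such that, for $\sigma^2=a/160$,*
$$
\frac{\kappa a}{\sigma^3\sqrt n}=\frac{1280}{\sqrt B},\qquad
\mathbb P(V<n\sigma^2)\le\frac1n+e^{-B/32},\qquad
\mathbb P(\Xi\le0)-\frac12\ge\frac1{4\sqrt B}.
$$

**Remark:** The last inequality concerns only the sign of $\widehat R-R$. No other variance estimate can therefore improve the normal approximation in this example.

## 5 Nearest Neighbor Classifiers

Let $X$ take values in a metric space with measurable distance, and let $Y\in\{-1,1\}$. Distance ties are broken by independent uniform marks, which we include in the observations. For odd $k\le n/4$, let $M(T,X)$ be the sum of the labels of the $k$ nearest points of $T$, or of all its points if $|T|<k$. The classifier predicts $+1$ if $M\ge0$ and $-1$ otherwise, and $\ell$ is the zero-one loss. The probability of a close vote is
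$$
\pi=\max_{n-b-1\le t\le n}\mathbb P\bigl(|M(S_t,X)|\le6\bigr).
$$

**Theorem 5.1.** *For this classifier, $V_2\ge0$. If the Bayes error is at least $\varepsilon>0$ and $0<\sigma^2\le\varepsilon^2/2$, then*
$$
|\mathbb P(\Xi\le x)-\Phi(x)|\le C_x\frac{k(1+k\pi)}{\varepsilon^3\sqrt n}\le C_x\frac{k^{3/2}}{\varepsilon^3\sqrt n}.
$$
*For $K=n$, the bound also holds with $L(S_n)$ in place of $R$.*

For fixed $\varepsilon$, the interval is exact uniformly over spaces and distributions when $k=o(n^{1/3})$. If $\pi=O(1/k)$, the range extends to $k=o(\sqrt n)$.

## 6 Worked Examples

The following examples are computed analytically, for leave-one-out.

1. **Undercoverage of the usual interval.** Let $X$ be uniform on $[0,1]$, let $Y$ be an independent fair sign, and take $k=1$. Only mutual nearest neighbors contribute to $V_2$, and each such ordered pair contributes $1/4$ on average. An interior gap is shorter than both adjacent gaps with probability $1/3$, so $\mathbb EV_2/n\to1/6$. Changing one observation changes $V_1$ and $V_2$ by $O(1)$. Hence $V_1/n\to1/4$ and $V_2/n\to1/6$ in probability. By Theorem 5.1, the usual 95% interval has limiting coverage $2\Phi(1.96\sqrt{3/5})-1\approx0.87$, while Algorithm 1 is exact.

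2. **Missing mass.** Let $\ell(T,z)=\mathbf 1\{z\notin T\}$, and let $N_r$ count the values observed exactly $r$ times. Then $\widehat R=N_1/n$ and $V=N_1-N_1^2/n+2N_2$. This is the normalization of Esty (1983).

3. **Absolute values in (1) cannot be replaced by squares.** Let the $Z_i$ be fair signs and $\ell(T,z)=z\sin(n^{-1/2}\sum_{j\in T}Z_j)$. Then $\sum_j(\nabla_j\ell)^2\le1$ for $|T|\le n$, and $R=0$. With $U=n^{-1/2}\sum_iZ_i$, Taylor expansion gives, up to $o_{\mathbb P}(1)$ terms,
$$
\sqrt n\,\widehat R=U\sin U-\cos U,\qquad V_1/n=\sin^2U,\qquad V_2/n=\cos^2U.
$$
For $\sigma\le1$, the limit of $\Xi$ is $N\sin N-\cos N$ with $N$ standard normal. Its density is unbounded near $-1$, so it is not normal.

## 7 Conclusion

Adding the mutual influences to the usual variance estimate gives valid cross-validation intervals for all rules of bounded sensitivity, with exact coverage whenever the floor is inactive. For $k$-local rules with fixed $k$ and nondegenerate variance, the normal approximation has the optimal order $n^{-1/2}$, with no dependence on the dimension or the number of folds.

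The results concern bounded losses, and Example 3 shows that they do not extend to all rules with mean squared stability $O(1/n)$. We have not determined the fastest growth of $\kappa$ or $k$ for which they hold uniformly over distributions.

# Appendix

## A Preliminaries

We write $\|\cdot\|$ for the $L^2$ norm and $\lesssim$ for an inequality up to a universal constant. Let $P_j$ integrate out $Z_j$, and let $Q_j=I-P_j$. These are commuting orthogonal projections. We often use that $\|Q_jF\|\le\|F-F'\|$ whenever $F'$ does not depend on $Z_j$.

### A.1 Conditionally Centered Sums

**Lemma A.1.** *Let $\eta_1,\dots,\eta_t$ be bounded functions of $S_t$ and of further independent variables. Then*
$$
\Bigl\|\sum_iQ_i\eta_i\Bigr\|^2\le\sum_i\|\eta_i\|^2+\sum_{i\ne j}\|Q_j\eta_i\|^2. \tag{5}
$$
*If $\eta_i=\eta(S_t\setminus i,Z_i)$, with $\eta$ symmetric in its first argument and possibly depending on the further variables, then*
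$$
t^2\|P_1\eta_1\|^2\le2\Bigl\|\sum_i\eta_i\Bigr\|^2+2t\|\eta_1\|^2+3t^2\|Q_2\eta_1\|^2. \tag{6}
$$

**Proof.** For $i\ne j$,
$$
\langle Q_i\eta_i,Q_j\eta_j\rangle=\langle Q_iQ_j\eta_i,Q_iQ_j\eta_j\rangle\le\tfrac12\|Q_j\eta_i\|^2+\tfrac12\|Q_i\eta_j\|^2.
$$
This gives (5). For (6), put $p_i=P_i\eta_i$. Symmetry gives $P_2p_1=P_1p_2$, so $\langle p_1,p_2\rangle=\|p_1\|^2-\|Q_2p_1\|^2$. Therefore
$$
t^2\|p_1\|^2=\Bigl\|\sum_ip_i\Bigr\|^2+t(t-1)\|Q_2p_1\|^2.
$$
Now use $\|Q_2p_1\|\le\|Q_2\eta_1\|$, the identity $\sum p_i=\sum\eta_i-\sum Q_i\eta_i$, and (5). ∎

### A.2 Local Rules

**Lemma A.2.** *A $k$-local rule satisfies $\sum_{|J|=r}|\nabla_J\ell(T,z)|\le(2k)^r$ for all $r\ge0$.*

**Proof.** Let $s_r$ be the supremum of the left side, so that $s_0\le1$. A nonempty $J$ contributes only if it contains some $j\in N$. In that case
$$
\nabla_J\ell(T,z)=\nabla_{J\setminus j}\ell(T,z)-\nabla_{J\setminus j}\ell(T\setminus j,z).
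$$
Summing over $j\in N$ and $J\ni j$ gives $s_r\le2ks_{r-1}$. ∎

The bound is preserved by averaging, which covers kernel regression. Fix $T$, $z=(x,y)$ and the kernel weights $w_j\ge0$. Attach independent standard exponential variables $E_j,E_j'$ to the points. Within each subsample, let $I$ and $I'$ minimize $E_j/w_j$ and $E'_j/w_j$. If all weights vanish, predict $0$ and set $Y_I=Y_{I'}=0$. Then $(y-Y_I)(y-Y_{I'})$ is $2$-local, and its mean is the squared loss of the prediction $\sum w_jY_j/\sum w_j$.

### A.3 Stein's Equation

Define
$$
f_x(t)=\begin{cases}(1-\Phi(x))\int_0^\infty e^{ty-y^2/2}\,dy,&t\le x,\\[2pt] \Phi(x)\int_0^\infty e^{-ty-y^2/2}\,dy,&t>x.\end{cases}
$$
This function is continuous and solves
$$
f_x'(t)-tf_x(t)=\mathbf 1\{t\le x\}-\Phi(x), \tag{7}
$$
where $f'_x(x)$ denotes the left derivative. The derivative jumps by $-1$ at $x$. Differentiating under the integral gives, for $t\ne x$,
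$$
|f_x(t)|\le C_x,\qquad |f_x'(t)|+|f_x''(t)|\le\frac{C_x}{1+(t-x)^2}. \tag{8}
$$

## B Proofs of Main Results

**Proof of Theorem 3.2.** Fix $z$ and put $F_t=\ell(S_t,z)$. Write its Hoeffding decomposition as $F_t=\sum_dF_t^{(d)}$. Here $F_t^{(d)}=\sum_{|J|=d}f_{t,d}(Z_J)$, and each kernel is symmetric and has mean zero in each argument. Let
$$
\bar F_t=\frac1t\sum_{j\le t}\ell(S_t\setminus j,z).
$$
By (1), $|F_t-\bar F_t|\le\kappa/t$. The kernels of $\bar F_t$ are $(1-d/t)f_{t-1,d}$. Since $\binom td(1-d/t)=\binom{t-1}d$,
$$
\|\bar F_t^{(d)}\|^2=(1-d/t)\|F_{t-1}^{(d)}\|^2.
$$

For $d\ge1$, let $\tau_t(d)=\|\sum_{e\ge d}F_t^{(e)}\|$. Then $\tau_{d-1}(d)=0$, and for $t\ge d$,
$$
\tau_t(d)\le\Bigl(1-\frac d{2t}\Bigr)\tau_{t-1}(d)+\frac\kappa t.
$$
Induction gives $\tau_t(d)\le2\kappa/d$. Consequently,
$$
\sum_dd^2\|F_t^{(d)}\|^2=\sum_{d=1}^t(2d-1)\tau_t(d)^2\le8\kappa^2(1+\log t). \tag{9}
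$$

The kernel formula also gives $P_t\bar F_t-F_{t-1}=-t^{-1}\sum_dd\,F_{t-1}^{(d)}$. Hence, by (9),
$$
\|P_t\nabla_tF_t\|\lesssim\kappa\sqrt{1+\log t}\,/\,t. \tag{10}
$$

Put $D=\nabla_1\nabla_2F_t$. Since $Q_1Q_2D=Q_1Q_2F_t$, we have
$$
\|D\|\le\|Q_1Q_2F_t\|+\|P_1D\|+\|P_2D\|.
$$
The first term is controlled by (9), because $t(t-1)\|Q_1Q_2F_t\|^2=\sum_dd(d-1)\|F_t^{(d)}\|^2$. The other two are controlled by (10) at sizes $t$ and $t-1$. Squaring and integrating over $z$ finishes the proof. ∎

**Common notation.** For a statistic $F$, let $F^l$ be the same statistic after observation $l$ is removed from its fold, its group and all training sets. Put $\nabla_lF=F-F^l$. Two superscripts denote two removals. Define
$$
u_i=Q_i\ell_i=\ell_i-L(T_i),\qquad W=\sum_iu_i=n(\widehat R-R).
$$
Then $|u_i|\le2$, $\nabla_ju_i=Q_iA_{ij}$ for $j\ne i$, and
$$
\nabla_iW=u_i+\sum_{j\ne i}Q_jA_{ji}. \tag{11}
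$$
Set
$$
V_0=\sum_iu_i^2+\sum_{i\ne j}(\nabla_ju_i)(\nabla_iu_j),\qquad g_j=Q_j\sum_{i\ne j}u_i^jA_{ji}.
$$
Write $u_i=\nabla_ju_i+u_i^j$ and note that $u_i^j$ does not depend on $Z_j$. This gives the identity
$$
\Gamma:=\sum_iu_i\nabla_iW=V_0+\sum_jg_j. \tag{12}
$$

Let $a\le\kappa$ and $\beta\ge\kappa a$ be such that, for $n-b-1\le t\le n$,
$$
\mathbb E|\ell(S_t,Z)|\le a,\qquad \mathbb E|\nabla_1\ell(S_t,Z)|\lesssim\frac an,\qquad \|\nabla_1\nabla_2\ell(S_t,Z)\|^2\lesssim\frac\beta{n^2}. \tag{13}
$$
By exchangeability and Theorem 3.2, we may always take $a=\kappa$ and $\beta=\kappa^2\log n$. Under (3) we may take $\beta=\kappa a$. Here and below we use that differences of $\ell$ of order at most three are bounded, so their second moments are at most a constant times their first absolute moments.

**Lemma B.1.** *Under (1) and (13):*

- *(a) $\|W\|^2\lesssim an$ and $\|\nabla_lW\|^2\lesssim\beta$;*
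- *(b) $\|P_j|A_{ij}|\|^2\lesssim\beta/n^2$;*
- *(c) $\sum_l\mathbb E|\nabla_lV|\lesssim\beta n$;*
- *(d) $\mathbb E|V_1-\sum_iu_i^2|\lesssim a\sqrt n$;*
- *(e) $\mathbb E|V-V_0|\lesssim\sqrt{a\beta n}$.*

**Proof.** (a) Apply (5) to $W=\sum Q_i\ell_i$ and to the sum in (11), and use (13).

(b) Apply (6) on the sample $T_i$, with $\eta_j=|A_{ij}|$ and further variable $Z_i$. The sum $\sum_j\eta_j$ is at most $\kappa$ and has mean $O(a)$. Also $\|Q_l\eta_j\|\le\|\nabla_lA_{ij}\|$. The three terms in (6) are thus $O(\kappa a)$, $O(a)$ and $O(\beta)$.

(c) For a group $G$, let $\Lambda_G=\sum_{i\in G}\ell_i$, so that $V_1=\sum_i\ell_i^2-\sum_G\Lambda_G^2/|G|$. If $G$ is the group of $l$, then
$$
|\nabla_lV_1|\le4\Bigl(|\ell_l|+\sum_{i\ne l}|A_{il}|\Bigr)+\frac{|\Lambda_G^l|}{|G|}.
$$
The right side has mean $O(a)$.

In $\sum_l|\nabla_lV_2|$, the pairs containing $l$ contribute at most $4\sum_{l\ne j}|A_{lj}|$, which has mean $O(an)$. For distinct $i,j,l$,
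$$
\nabla_l(A_{ij}A_{ji})=A_{ij}\nabla_lA_{ji}+A_{ji}\nabla_lA_{ij}-(\nabla_lA_{ij})(\nabla_lA_{ji}).
$$
Applying (1) to $T_j$ and $T_j\setminus i$ gives $\sum_{l\ne i,j}|\nabla_lA_{ji}|\le2\kappa$. The first two terms therefore contribute $O(\kappa an)$ in total. By Cauchy–Schwarz, the last contributes $O(n^3\cdot\beta/n^2)$.

(d) Suppose first that the groups are the folds. Then
$$
\sum_iu_i^2-V_1=\frac1b\sum_G\Bigl(\sum_{i\in G}u_i\Bigr)^2.
$$
Within a fold, the $u_i$ are independent and centered given the training set. The mean is therefore at most $Ka\le a\sqrt n$.

Otherwise $b<\sqrt n$. Put $c=L(S_n)$ and $\Delta=\sum_i|L(T_i)-c|\le2n$. Deleting a fold one point at a time gives $\mathbb E\Delta\lesssim ab$. Since $V_1=\sum_i(\ell_i-c)^2-n(\widehat R-c)^2$,
$$
\Bigl|V_1-\sum_iu_i^2\Bigr|\le4\Delta+\frac{(|W|+\Delta)^2}n\le8\Delta+\frac{2W^2}n.
$$
Now use (a).

(e) Put $\alpha_{ij}=|A_{ij}|$. Then
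$$
\mathbb E\bigl|(Q_iA_{ij})(Q_jA_{ji})-A_{ij}A_{ji}\bigr|
\le\langle P_j\alpha_{ij},\alpha_{ji}\rangle+\langle P_i\alpha_{ji},\alpha_{ij}\rangle+\langle P_iP_j\alpha_{ij},\alpha_{ji}\rangle.
$$
By (b) and (13), each term is at most a constant times $(\sqrt\beta/n)\sqrt{a/n}$. Sum over pairs and add (d). ∎

**Proof of Theorem 3.1.** For $i\ne j$, the variable $u_i^j$ does not depend on $Z_j$, while $P_ju_j=P_ju_j^i=0$. The same holds with $i$ and $j$ exchanged. Hence $\langle u_i,u_j\rangle=\langle\nabla_ju_i,\nabla_iu_j\rangle$, and $\mathbb EW^2=\mathbb EV_0$. Apply Lemma B.1(e) with $a=\kappa$ and $\beta=\kappa^2\log n$. ∎

**Proof of Theorem 4.1.** Put $v=n\sigma^2$, $a=\kappa$ and $\beta=\kappa^2\log n$.

*Step 1: an approximate Stein identity.* Let $\varphi(w,s)$ and $\psi=\partial_w\varphi$ be Lipschitz functions satisfying, uniformly,
$$
|\psi|=O(v^{-1}),\qquad |\partial_s\varphi|+|\partial_w\psi|=O(v^{-3/2}),\qquad |\partial_s\psi|=O(v^{-2}). \tag{14}
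$$
We claim that
$$
\mathbb E\bigl[W\varphi(W,V)-V\psi(W,V)\bigr]\to0. \tag{15}
$$
Since $P_iu_i=0$ and $(W^i,V^i)$ does not depend on $Z_i$,
$$
\begin{aligned}
\mathbb E[W\varphi(W,V)]&=\sum_i\mathbb E\bigl[u_i\bigl(\varphi(W,V)-\varphi(W^i,V^i)\bigr)\bigr]\\
&=\mathbb E[\Gamma\psi(W,V)]+O\Bigl(v^{-3/2}\sum_i\mathbb E\bigl[(\nabla_iW)^2+|\nabla_iV|\bigr]\Bigr).
\end{aligned}
$$
By Lemma B.1, the remainder is $O(\beta nv^{-3/2})$.

Next, $P_jg_j=0$, $|g_j|\le4\kappa$ and $\|g_j\|^2\lesssim\kappa a\le\beta$. Subtracting $\psi(W^j,V^j)$ in the same way gives
$$
\Bigl|\sum_j\mathbb E[g_j\psi(W,V)]\Bigr|
=O\Bigl(v^{-3/2}\sum_j\|g_j\|\|\nabla_jW\|+\kappa v^{-2}\sum_j\mathbb E|\nabla_jV|\Bigr).
$$
By (12) and Lemma B.1, the left side of (15) is therefore
$$
O\Bigl(\frac{\beta n}{v^{3/2}}\Bigl(1+\frac\kappa{\sqrt v}\Bigr)+\frac{\sqrt{a\beta n}}v\Bigr).
$$
This tends to zero by (2).

*Step 2: large values of $V$.* Fix $\delta\in(0,1]$. Let $h_\delta$ equal $0$ on $(-\infty,\delta v/2]$, equal $1$ on $[\delta v,\infty)$, and be linear in between. For a smooth, compactly supported probability density $\rho$, put $f=\int f_x\,\rho(x)\,dx$. By (8), $f$ is bounded, and $f'$ and $f''$ are $O((1+t^2)^{-1})$. Thus
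$$
\varphi(w,s)=h_\delta(s)\,s^{-1/2}f(w/\sqrt s),
$$
taken as zero where $h_\delta=0$, satisfies (14).

Apply (15) and (7). Taking $\rho$ supported in arbitrarily short intervals on either side of $x$, we obtain
$$
\mathbb E\bigl[h_\delta(V)\bigl(\mathbf 1\{W\le x\sqrt V\}-\Phi(x)\bigr)\bigr]\to0\qquad\text{for every }x. \tag{16}
$$
If $\mathbb P(V<v)\to0$, this proves asymptotic normality.

*Step 3: small values of $V$.* The function
$$
\varphi(w,s)=(1-h_\delta(s))\,v^{-1/2}\arctan(w/\sqrt v)
$$
also satisfies (14), and $s\psi(w,s)\le\delta$ everywhere. Since $t\arctan t$ is nonnegative and increasing in $|t|$, (15) gives, for $z>0$,
$$
\mathbb E\bigl[(1-h_\delta(V))\mathbf 1\{|W|>z\sqrt v\}\bigr]\le\frac{\delta+o(1)}{z\arctan z}.
$$
Combine this with (16) and let $\delta\downarrow0$. The result is
$$
\limsup_n\mathbb P(|\Xi|>z)\le2(1-\Phi(z)),
$$
which proves validity.

For $K=n$, condition (1) gives $n|R-L(S_n)|\le\kappa$. Changing the target thus moves $\Xi$ by at most $\kappa/\sqrt v\to0$. ∎

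**Proof of Theorem 4.2.** Put $v=n\sigma^2$ and $\beta=\kappa a$.

*Step 1: three moment bounds.* We show that
$$
\Bigl\|\sum_jg_j\Bigr\|+\Bigl\|\sum_i\nabla_iW\Bigr\|+\sum_i\|P_i\nabla_iW\|\lesssim\kappa\sqrt{an}. \tag{17}
$$
Let $\eta_j=\sum_{i\ne j}c_i^jA_{ji}$, where either $c_i=u_i$ or $c_i\equiv1$. In the first case $\sum_jQ_j\eta_j=\sum_jg_j$. In the second, (11) gives $\sum_jQ_j\eta_j=\sum_i\nabla_iW-W$.

In both cases $|\eta_j|,|\eta_j^l|\le2\kappa$ and $\|\eta_j\|^2\lesssim\kappa a$. For $l\ne j$,
$$
\nabla_l\eta_j=c_l^jA_{jl}+\sum_{i\ne j,l}\bigl[(\nabla_lc_i^j)A_{ji}+c_i^{jl}\nabla_lA_{ji}\bigr].
$$
Since $\sum_{l\ne i,j}|\nabla_lc_i^j|\le2\kappa$, condition (3) gives $\mathbb E\sum_{l\ne j}|\nabla_l\eta_j|\lesssim\kappa a$. Each summand is at most $4\kappa$, so $\sum_{l\ne j}\|\nabla_l\eta_j\|^2\lesssim\kappa^2a$. Now (5) and Lemma B.1(a) bound the first two terms of (17).

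For the third term, fix $j$ and $l\in T_j$. Apply (6) on the sample $T_j\setminus l$, with further variables $Z_j,Z_l$, to the family $\zeta_i=\nabla_lA_{ji}$. The sum $\sum_i|\zeta_i|$ is at most $2\kappa$ and has mean $O(a\kappa/n)$. By (3) and exchangeability,
$$
\|\zeta_i\|^2\lesssim\frac{a\kappa}{n^2},\qquad \|Q_{i'}\zeta_i\|^2\lesssim\frac{a\kappa^2}{n^3}\quad(i'\ne i).
$$
Hence $\|P_i\nabla_lA_{ji}\|^2\lesssim a\kappa^2/n^3$. This quantity vanishes if $i$ or $l$ is outside $T_j$.

By (11), $P_i\nabla_iW=\sum_{j\ne i}Q_jP_iA_{ji}$. So (5) and Lemma B.1(b) give
$$
\|P_i\nabla_iW\|^2\lesssim n\cdot\frac{\kappa a}{n^2}+n^2\cdot\frac{a\kappa^2}{n^3}\lesssim\frac{a\kappa^2}n.
$$
This proves (17).

*Step 2: the test function.* Let $h=h_1$ be the cutoff from the preceding proof. Put $\omega(s)=\sqrt{\max(s,v/2)}$ and $G=W-x\omega(V)$. Define
$$
\varphi(y,s)=\frac{h(s)}{\omega(s)}f_x\Bigl(x+\frac y{\omega(s)}\Bigr),\qquad
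\psi(y,s)=\frac{h(s)}{\omega(s)^2}f_x'\Bigl(x+\frac y{\omega(s)}\Bigr).
$$
In these coordinates the jump of $\psi$ lies at $y=0$ for every $s$. By (7),
$$
V\psi(G,V)-W\varphi(G,V)=h(V)\bigl(\mathbf 1\{G\le0\}-\Phi(x)\bigr). \tag{18}
$$

By (8), $|\psi|\le C_x/v$ and $|\partial_s\varphi|\le C_xv^{-3/2}$. Away from $y=0$ we also have $|\partial_y\psi|\le C_xv^{-1/2}/(v+y^2)$, and the jump has size at most $2/v$. Consequently,
$$
|\psi(y,s)-\psi(y',s)|\le\frac{C_x}v|H(y)-H(y')|,\qquad H(y)=\arctan\frac y{\sqrt v}+\mathbf 1\{y>0\}.
$$
Because $H$ is increasing, it follows that
$$
\bigl|\varphi(G,V)-\varphi(G^i,V^i)-\psi(G,V)\nabla_iG\bigr|
\le\frac{C_x}v(\nabla_iG)\bigl(H(G)-H(G^i)\bigr)+\frac{C_x}{v^{3/2}}|\nabla_iV|. \tag{19}
$$

*Step 3: summing the remainders.* Since $|H|\le3$ and $G^i$ does not depend on $Z_i$,
$$
\sum_i\mathbb E\bigl[(\nabla_iG)\bigl(H(G)-H(G^i)\bigr)\bigr]\le3\,\mathbb E\Bigl|\sum_i\nabla_iG\Bigr|+3\sum_i\mathbb E|P_i\nabla_iG|.
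$$
Also, $|\nabla_iG-\nabla_iW|\le|x|\,|\nabla_iV|/\sqrt v$.

Use $\mathbb E[u_i\varphi(G^i,V^i)]=0$, the bound $|u_i|\le2$, and (19). The expectation of (18) is then bounded in absolute value by
$$
\frac{C_x}v\Bigl(\mathbb E|\Gamma-V|+\mathbb E\Bigl|\sum_i\nabla_iW\Bigr|+\sum_i\mathbb E|P_i\nabla_iW|\Bigr)+\frac{C_x}{v^{3/2}}\sum_i\mathbb E|\nabla_iV|.
$$
By (12), (17), Lemma B.1 and $\sigma^2\le a\le\kappa$, this is at most
$$
C_x\Bigl(\frac{\kappa\sqrt{an}}v+\frac{\kappa an}{v^{3/2}}\Bigr)\le2C_x\frac{\kappa a}{\sigma^3\sqrt n}.
$$

The right side of (18) equals $\mathbf 1\{\Xi\le x\}-\Phi(x)$ when $V\ge v$, and differs from it by at most one otherwise. This proves (4).

For $K=n$, changing the target moves $\Xi$ by at most $\delta=\kappa/\sqrt v\le\kappa a/(\sigma^3\sqrt n)$. If $\delta\le1$, apply (4) at $x\pm\delta$. Otherwise the bound is trivial. ∎

**Proof of Theorem 4.3.** An observation consists of a uniform cell in $\{1,\dots,B\}$, a uniform mark and a fair sign $Y$, all independent. If a cell has at least $k$ points, its *core* consists of the $k$ points with the smallest marks. If $z$ belongs to a core of $T\cup\{z\}$, let $\ell(T,z)$ be the product of the signs in that core. Otherwise let $\ell(T,z)=0$.

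The rule is $k$-local, with $N$ the at most $k$ points of $T$ with the smallest marks in the cell of $z$. Averaging over the sign of $z$ shows that $L\equiv0$. The quantities in (3) vanish unless $Z$ has rank at most $k+3$ in its cell. By exchangeability, this has probability at most $B(k+3)/(n-1)\le5Bk/n$. Lemma A.2 then gives the stated activity.

By the Chernoff bound, all cells contain at least $k+1$ points with probability at least $1-1/n$. Work on this event. Consider a cell whose core has product $\xi$ and whose $(k+1)$st point has sign $Y_*$. We have $A_{ij}=0$ unless $j$ is in the core of the cell of $i$. If both $i$ and $j$ are in the core, then $A_{ij}=\xi(1-Y_jY_*)$.

The cell therefore contributes $4D(D-1)$ to $V_2$, where $D\sim\mathrm{Bin}(k,1/2)$, independently across cells. With probability at least $1/4$, we have $D\ge\max(2,k/2)$, and the contribution is then at least $k^2/2$. Hoeffding's inequality gives $V\ge Bk^2/16=n\sigma^2$ except with probability $e^{-B/32}$.

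Finally, $W$ is $k$ times the sum of the core products, which are independent fair signs. Its law is symmetric, so
$$
\mathbb P(\Xi\le0)-\frac12=\frac12\mathbb P(W=0)\ge\frac{1-1/n}2\binom B{B/2}2^{-B}\ge\frac1{4\sqrt B}.\qquad∎
$$

**Proof of Theorem 5.1.** Adding a point with label $y$ cannot change a prediction from $y$ to $-y$. Thus $A_{ij}$ and $A_{ji}$ are both nonpositive if $Y_i=Y_j$, and both nonnegative otherwise. Hence $V_2\ge0$.

A deletion changes $M$ by at most $2$, so differences of orders one to three vanish when $|M|>6$. By Lemma A.2, we may take $\kappa=2k$ and $a=\max(1,2k\pi)$.

Every binary classifier has risk in $[\varepsilon,1-\varepsilon]$, so $|u_i|\ge\varepsilon$. Lemma B.1(d) and Markov's inequality give
$$
\mathbb P(V<n\varepsilon^2/2)\le\mathbb P\Bigl(\Bigl|V_1-\sum_iu_i^2\Bigr|>n\varepsilon^2/2\Bigr)\lesssim\frac a{\varepsilon^2\sqrt n}.
$$
Theorem 4.2 now gives the first bound for $\sigma^2=\varepsilon^2/2$. A smaller floor changes $\Xi$ only on the event just bounded.

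It remains to show that $\pi\lesssim k^{-1/2}$, as in Devroye and Wagner (1979). Condition on the query and on the distance and mark of its $(k+1)$st neighbor. The number of positive labels among the $k$ nearer points is then $\mathrm{Bin}(k,p)$ for some $p$. For $|j-k/2|\le3$, the probability of the value $j$ is largest at $p=j/k$, where Stirling's formula bounds it by $Ck^{-1/2}$. Summing over these values of $j$ finishes the proof. ∎
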